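# The dimension of the latent confounder in encoding generative models: existence and sharp smoothness thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Encoding generative models for causal inference map the covariates to independent latent blocks, of which only one, the latent confounder, affects both treatment and outcome. This block is assumed to be low-dimensional. In this article, we determine how small it can be. We consider covariates with a positive density on a cube, of which $k$ affect both treatment and outcome, $d_1$ affect only the outcome, $d_2$ affect only the treatment, and the rest are spare. Let $d=\min(d_1,d_2)$. If the density is smooth and there is a spare covariate, a smooth invertible encoder with a $(k+1)$-dimensional confounder always exists. With no spare covariate, $k+d$ dimensions are generically necessary. For $k=0$ we find the exact price of the reduction. For an analytic density with at least $r$ spare covariates, an encoder of Gevrey order $\sigma$ with an $r$-dimensional confounder exists if and only if the nonlinear canonical correlations between outcome and treatment covariates are $O(\exp(-\kappa j^{1/(\sigma r)}))$ for some $\kappa>0$. For $s$-Hölder densities with a spare covariate, a measurable encoder can give the two reduced regressions Hölder orders $\gamma_1,\gamma_2$ whenever $(\gamma_1+\gamma_2)/r<s/d$, and this threshold is sharp. All results concern the population distribution.

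## 1 Introduction

Adjusting for many covariates is a central difficulty of observational studies. For a binary treatment, the scalar propensity score can replace the covariates (Rosenbaum and Rubin, 1983). For a multi-valued or continuous treatment, there is in general no scalar function of the covariates that balances all treatment levels at once (Imbens, 2000).

Liu, Chen and Wong (2022) proposed to learn a low-dimensional summary by encoding generative modeling. Their method, CausalEGM, transforms the covariates into a vector $Z=(Z_0,Z_1,Z_2,Z_3)$ with a fixed product distribution. The outcome depends on the covariates through $(Z_0,Z_1)$, the treatment depends on them through $(Z_0,Z_2)$, and a decoder recovers them from $Z$. It then suffices to adjust for $Z_0$. Similar decompositions are used by Zhang, Liu and Li (2021) and Liu and Wong (2025).

In this literature, the existence of the decomposition is assumed and the dimension of $Z_0$ is a hyperparameter. Three questions are left open. When does the decomposition exist? What property of the data does its least dimension measure? Does a smaller dimension make the remaining regressions easier?

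The questions are meaningful only under regularity requirements, since a measurable map can store any vector in one real number. The difficulty comes from dependence. A covariate that affects only the outcome may be correlated with one that affects only the treatment, and $Z_0$ must account for all such dependence exactly.

### 1.1 Related works

The propensity function (Imai and van Dyk, 2004) and the prognostic score (Hansen, 2008) retain all the information about one of the two mechanisms. So do the sufficient reductions of Luo, Zhu and Ghosh (2017) and Choi, Tang and Li (2026). The deconfounding scores of D'Amour and Franks (2021) and Clivio et al. (2026) need not retain either. Their explicit scores are linear, for Gaussian covariates, a binary treatment and single-index mechanisms. Those scores use a direction orthogonal to both indices, which is a linear precursor of our spare covariate.

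Variables that make two vectors conditionally independent were studied by Wyner (1975), and functions common to two vectors by Gács and Körner (1973). Broad classes of densities are countable mixtures of products (Kendall and Montana, 2002; Li and El Gamal, 2017; Vandermeulen, 2023). The mixing variable there is discrete, so it is not the output of a continuous encoder. Hanna et al. (2023) define a common information dimension, which allows an extra discrete variable at no cost, and compute it for Gaussian vectors and linear maps. Triangular maps always produce independent components (Rosenblatt, 1952; Hyvärinen and Pajunen, 1999), but do not by themselves produce a small shared block.

It is well known that analytic kernels have rapidly decaying spectra and that smooth latent variable models have approximately low rank (Little and Reade, 1984; Udell and Townsend, 2019). Our necessity proofs use this idea. The ratio of smoothness to dimension as an obstruction to representing functions goes back to Vitushkin (1954). To our knowledge, the matching constructions and the resulting thresholds are new.

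Our contributions, for covariates with a positive density on a cube, are as follows.

1. For smooth densities with a spare covariate, independence of the latent blocks costs at most one confounder dimension (Theorem 3.1). Generically, the spare covariate is needed for any reduction below the classical dimension (Theorem 3.2).
2. For analytic densities with no shared covariate and enough spare ones, we give a necessary and sufficient spectral condition for an encoder of prescribed dimension and Gevrey regularity (Theorem 3.4).
3. For Hölder densities with no shared covariate and a spare one, we find the best worst-case ratio of regression smoothness to confounder dimension. It is the same in every dimension (Theorem 3.5).

## 2 Method

### 2.1 Problem Formulation

Let $X$ be the treatment, which may be discrete, continuous or multivariate. Let $Y(x)$ be the potential outcomes, $Y=Y(X)$, and $\mu(x)=\mathbb E\,Y(x)$. With $I=[0,1]$, the covariates are

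$$V=(C,A,B,U)\in I^{k}\times I^{d_1}\times I^{d_2}\times I^{m}=I^p,$$

where $k,m\ge0$ and $d=\min(d_1,d_2)\ge1$. These coordinates may be the raw covariates or any fixed invertible transformation of them.

**Assumption 1 (exclusion).** For some measurable $f$ and $h$,

$$Y(x)=f(x,C,A,\epsilon_1),\qquad X=h(C,B,\epsilon_2),$$

where $V,\epsilon_1,\epsilon_2$ are independent.

**Assumption 2 (positive density).** $V$ has a continuous, strictly positive density $q$ on the closed cube $I^p$.

We call $C$ the shared covariates and $U$ the spare covariates. The four groups may be dependent. If there is no spare covariate, the analyst can append an independent uniform variable. Both assumptions are in force except in Corollary 3.3, which has its own. Subscripts on $q$ denote marginal densities, and $K,\kappa$ denote positive constants that may change from line to line.

An $r$-dimensional *latent confounder* is a measurable function $Z_0$ of $V$ that is uniform on $I^r$ and satisfies $(C,A)\perp (C,B)\mid Z_0$.

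**Lemma 2.1.** A function $Z_0$ of $V$ satisfies $(C,A)\perp(C,B)\mid Z_0$ if and only if $X\perp Y(x)\mid Z_0$ for every $x$ and every pair of mechanisms $f,h$.

Hence, under overlap given $Z_0$, a latent confounder yields

$$\mu(x)=\int_{I^r}\mathbb E(Y\mid X=x,Z_0=z)\,dz. \tag{1}$$

### 2.2 Block encoders

A *block encoder* is a $\mathcal C^1$ diffeomorphism $E:I^p\to I^p$, with decoder $G=E^{-1}$, such that

- $Z=E(V)=(Z_0,Z_1,Z_2,Z_3)$ is uniform on $I^p$;
- the $(c,a)$ components of $G$ depend only on $(z_0,z_1)$;
- the $(c,b)$ components of $G$ depend only on $(z_0,z_2)$.

Blocks may be empty. The block $Z_0$ is then a latent confounder. This is the CausalEGM structure with exact reconstruction and exact distribution matching. Applying the normal quantile function to each coordinate gives Gaussian latent variables. We measure regularity on the uniform scale.

The definition does not involve $f$ or $h$, so one encoder serves all mechanisms. Suppose that distinct values of $(c,a)$ give distinct outcome laws and distinct values of $(c,b)$ give distinct treatment laws. Then the last two conditions are also necessary for that particular pair of mechanisms to factor through $(Z_0,Z_1)$ and $(Z_0,Z_2)$.

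We use three regularity scales on closed cubes: the Hölder classes $\mathcal C^s$, the smooth class $\mathcal C^\infty$, and the Gevrey classes $\mathcal G^\sigma$, $\sigma\ge1$. A function $g$ is in $\mathcal G^\sigma$ if, for some $K$,

$$\|\partial^\nu g\|_\infty\le K^{|\nu|+1}(|\nu|!)^\sigma\quad\text{for all multi-indices }\nu .$$

Thus $\mathcal G^1$ is the analytic class. An encoder belongs to a class if both $E$ and $G$ do.

### 2.3 Encoder construction

The Rosenblatt map of a positive density replaces each coordinate by its conditional distribution function given the preceding ones. For smooth $q$, applying it in the order $(C,B,A,U)$ gives a block encoder in which $Z_0$ is equivalent to $(C,B)$. The order $(C,A,B,U)$ gives one in which $Z_0$ is equivalent to $(C,A)$. These two classical adjustments achieve dimension $k+d$.

To do better, we look for strictly positive functions $\alpha,\beta$ with

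$$q_{CAB}(c,a,b)=\int_{I^r}\alpha(c,t,a)\,\beta(c,t,b)\,dt. \tag{2}$$

The spare covariates then realize the mixing variable $t$ as a function of $V$.

**Lemma 2.2.** Suppose $m\ge r$ and (2) holds, with $q,\alpha,\beta$ strictly positive and all in $\mathcal C^\infty$ or all in $\mathcal G^\sigma$. Then there is a block encoder in the same class with $\dim Z_0=k+r$. The conditional densities of $A$ and of $B$ given $Z_0$ are strictly positive and belong to that class jointly in all arguments.

Expanding a density as a signed sum of products is easy. The next lemma turns such a sum into an exact positive mixture, without loss in the exponent of decay.

**Lemma 2.3 (positive factorization).** Let $r\ge1$, and let $g=\sum_{j\ge1}u_j(c,a)w_j(c,b)$ be strictly positive on the closed cube. Suppose one of the following holds.

**(S)** For each $\ell$, $\|u_j\|_{\mathcal C^\ell}+\|w_j\|_{\mathcal C^\ell}$ decays faster than every power of $j$.

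**(G)** The $u_j,w_j$ are holomorphic on fixed complex neighborhoods of their cubes and are bounded there by $K\exp(-\kappa j^{1/(\sigma r)})$.

Then $g=\int_{I^r}\alpha(c,t,a)\beta(c,t,b)\,dt$ with $\alpha,\beta$ strictly positive. They are in $\mathcal C^\infty$ under (S) and in $\mathcal G^\sigma$ under (G).

## 3 Theoretical Analysis

Section 3.1 finds the least confounder dimension for smooth encoders. Section 3.2 treats analytic and Gevrey encoders. Section 3.3 treats finite smoothness. Proofs are in Appendix A.

### 3.1 The least dimension for smooth encoders

**Theorem 3.1 (One extra dimension).** Suppose $q\in\mathcal C^\infty$ and $m\ge1$.

(i) There is a $\mathcal C^\infty$ block encoder with $\dim Z_0=k+1$. The conditional densities of $A$ and of $B$ given $Z_0$ are strictly positive and jointly $\mathcal C^\infty$.

(ii) Every block encoder has $\dim Z_0\ge k$. Equality is attainable if and only if $A\perp B\mid C$.

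So the least dimension is $k$ or $k+1$, whatever $d_1$, $d_2$ and the dependence between $A$ and $B$. The encoder and decoder have bounded derivatives of every order.

When $k=0$, one scalar removes all confounding for all mechanisms, and part (i) has two further consequences. First, for some $\delta>0$ depending only on $q$,

$$\mathbb P(X\in\cdot\mid Z_0=z)\ge\delta\,\mathbb P(X\in\cdot)\quad\text{for all }z. \tag{3}$$

Overlap therefore holds even if $X$ is a deterministic function of $B$. Second, for bounded outcomes, $\mathbb E(Y(x)\mid Z_0=z)$ and $\mathbb P(X\in\cdot\mid Z_0=z)$ are $\mathcal C^\infty$ in $z$, even if $f$ and $h$ are only measurable.

The spare covariate affects neither treatment nor outcome, yet the reduction depends on it.

**Theorem 3.2 (No spare covariate).** Let $m=0$ and let $q_0$ be a positive $\mathcal C^\infty$ density. There is an integer $N_p$ such that the following holds for Lebesgue-almost every polynomial $P$ of degree at most $N_p$ with $1/q_0+P>0$ on $I^p$. The density $q\propto(1/q_0+P)^{-1}$ admits no block encoder with $\dim Z_0<k+d$.

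These densities are dense among smooth positive densities. For each of them, appending one uniform noise variable lowers the least dimension from $k+d$ to $k+1$.

Liu, Chen and Wong assume a low-dimensional feature given which the treatment is independent of the covariates and the outcome noise. If the feature may also use the treatment and a random seed, Theorem 3.1 supplies a scalar one with no exclusion restriction.

**Corollary 3.3 (Randomized scalar balancing score).** Suppose $(V,X)$ has a positive $\mathcal C^\infty$ density on a closed cube, with $X$ of any dimension. Suppose $Y(x)=f(x,V,\epsilon)$ and $X\perp\epsilon\mid V$. Let $W$ be uniform on $I$ and independent of $(V,X,\epsilon)$. Then there is a scalar $\mathcal C^\infty$ function $Z_0$ of $(V,X,W)$, uniform on $I$, such that $X\perp(V,\epsilon)\mid Z_0$ and (3) holds.

### 3.2 A spectral criterion for analytic densities

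For the rest of Section 3, let $k=0$. Confounding then comes entirely from the dependence between $A$ and $B$. Let $\rho_1\ge\rho_2\ge\cdots$ be their nonlinear canonical correlations. These are the singular values of $\varphi\mapsto\mathbb E(\varphi(A)\mid B)$ on mean-zero square-integrable functions (Lancaster, 1958).

**Theorem 3.4 (Spectral criterion).** Suppose $k=0$ and $q$ is analytic on $I^p$. Let $\sigma\ge1$ and $1\le r\le m$. A $\mathcal G^\sigma$ block encoder with $\dim Z_0=r$ exists if and only if there are $K,\kappa>0$ with

$$\rho_j\le K\exp\!\big(-\kappa\,j^{1/(\sigma r)}\big)\quad\text{for all }j. \tag{4}$$

Condition (4) is also necessary when $r>m$. It always holds when $\sigma r\ge d$.

The criterion applies to each individual density. For $\sigma=1$, it says what the dimension measures. If $m\ge d$ and $A,B$ are dependent, the least dimension for an analytic encoder is the least $r\ge1$ for which $\rho_j$ decays exponentially in $j^{1/r}$. For general $\sigma$, regularity and dimension enter only through the product $\sigma r$.

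### 3.3 Finite smoothness

For estimation, what matters is the smoothness of the regressions on $Z_0$. We say that a latent confounder has *smoothness* $(\gamma_1,\gamma_2)$ if there is $K$ such that, for all measurable $\varphi,\psi$ bounded by one, there are versions with

$$\|\mathbb E(\varphi(A)\mid Z_0=\cdot)\|_{\mathcal C^{\gamma_1}}\le K,\qquad \|\mathbb E(\psi(B)\mid Z_0=\cdot)\|_{\mathcal C^{\gamma_2}}\le K .$$

That is, the reduced outcome regression is $\gamma_1$-Hölder and the reduced treatment probabilities are $\gamma_2$-Hölder, uniformly over mechanisms with outcomes bounded by one. In this subsection the map from $V$ to $Z_0$ need only be measurable.

**Theorem 3.5 (Conservation of smoothness per dimension).** Suppose $k=0$, $m\ge1$ and $s>0$.

(i) Let $q_{AB}\in\mathcal C^s$, $r\ge1$ and $\gamma_1,\gamma_2>0$. If

$$\frac{\gamma_1+\gamma_2}{r}<\frac sd,$$

then there is an $r$-dimensional latent confounder with smoothness $(\gamma_1,\gamma_2)$ that satisfies (3).

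(ii) There is a positive density with $q_{AB}\in\mathcal C^s$ for which every latent confounder, of any dimension $r\ge1$ and smoothness $(\gamma_1,\gamma_2)$, has $(\gamma_1+\gamma_2)/r\le s/d$.

The ratio $(\gamma_1+\gamma_2)/r$ determines the exponent in the minimax lower bound of Robins et al. (2009) for an average treatment effect. It also has a natural value before any reduction. If $d_2=d$ and we adjust for $B$ itself, the dimension is $d$, the outcome regression is $s$-Hölder, and the treatment probabilities have no smoothness. The ratio is $s/d$.

By part (i), we can move to any dimension, including one, and divide the smoothness between the two regressions as we wish, with arbitrarily small loss in this ratio. By part (ii), no encoder can increase the ratio in the worst case, however irregular the encoder is.

## 4 Examples

**Every dimension occurs.** Let $k=0$, $1\le D\le d$ and $m\ge D$. Let $U$ be uniform and independent of $(A,B)$, and let

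$$q_{AB}(a,b)=\prod_{i=1}^D\Big(1+2\sum_{n\ge1}4^{-n}\cos(\pi na_i)\cos(\pi nb_i)\Big).$$

This density is positive and analytic, with uniform marginals. Its nonzero canonical correlations are $4^{-|\nu|}$ for nonzero $\nu\in\{0,1,\dots\}^D$, so $-\log\rho_j\asymp j^{1/D}$. Theorems 3.1 and 3.4 give the following.

| Encoder class | Least dimension of $Z_0$ |
|---|---|
| analytic | $D$ |
| $\mathcal G^\sigma$ | $\lceil D/\sigma\rceil$ |
| $\mathcal C^\infty$ | $1$ |

A study generated by an analytic model that needs $D$ latent confounders is therefore also generated by a smooth model with one. The observed variables and the potential outcomes are the same in both.

**A minimal confounder is not unique.** In Theorem 3.1, let $k=0$ and $m\ge2$, with $A,B$ dependent. After the Rosenblatt map, the spare coordinates are independent uniform variables. Using two different ones in the proof of Lemma 2.2 gives two scalar confounders. They are conditionally independent given $(A,B)$ with positive conditional densities, so their joint density is positive. Hence no nonconstant function of one is a function of the other.

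## 5 Conclusion

For covariates with a smooth positive density on a cube and a spare coordinate, independence of the latent blocks costs at most one dimension. The substantive assumptions of an encoding generative model are therefore its exclusion restrictions and the regularity of its networks. When no covariate is shared, Theorems 3.4 and 3.5 give the exact exchange between regularity and dimension.

Several questions remain. First, our encoders depend on $q$ and on the partition $(C,A,B,U)$. We have not studied their estimation, and we do not control how their derivative bounds grow with $d$. Second, the two sharp thresholds are proved only for $k=0$, and equality in Theorem 3.5(i) is not settled. Third, we have not treated unbounded covariates or densities that vanish.

## Appendix A. Proofs of Theorems and Lemmas

We use the following standard facts. Here $P_\nu$ denotes the orthonormal tensor Legendre polynomials on a cube.

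**(F1)** The classes $\mathcal C^\infty$ and $\mathcal G^\sigma$ are closed under products, reciprocals of positive functions, integration in some of the variables, composition, and inversion of diffeomorphisms (Komatsu, 1979). The resulting bounds depend only on the input bounds, including those on any denominator or inverse Jacobian. In particular, the Rosenblatt map $R_g$ of a positive density $g$ is a diffeomorphism of the cube in the same class as $g$. It sends $g$ to the uniform density.

**(F2)** Functions that are holomorphic and bounded by one on a fixed complex neighborhood of the cube have Legendre coefficients bounded by $Ke^{-\theta|\nu|}$, for some $\theta>0$. For each $\theta'>0$ there is a complex neighborhood on which $|P_\nu|\le Ke^{\theta'|\nu|}$ for all $\nu$.

### Proof of Lemma 2.1

The noises are independent of each other and of $V$. So $(C,A)\perp(C,B)\mid Z_0$ implies $(C,A,\epsilon_1)\perp(C,B,\epsilon_2)\mid Z_0$, and hence $Y(x)\perp X\mid Z_0$. For the converse, let $f$ and $h$ be indicators of arbitrary events in $(C,A)$ and $(C,B)$. ∎

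### Proof of Lemma 2.2

Define a density on $I^p$ by

$$q^*(c,a,b,t,u')=\alpha(c,t,a)\beta(c,t,b),\qquad u'\in I^{m-r}.$$

By (2), it has the same $(c,a,b)$ marginal as $q$. Therefore $R_{q^*}^{-1}\circ R_q$ fixes $(c,a,b)$ and sends $V$ to a vector $(C,A,B,T,U')$ with density $q^*$.

Now apply the Rosenblatt map of $q^*$ in the order $(c,t),a,b,u'$, and call the four resulting blocks $Z_0,\dots,Z_3$. Then $(C,T)$ is a function of $Z_0$, and $A$ is a function of $(Z_0,Z_1)$. The law of $B$ given $(C,T,A)$ does not involve $A$, so $B$ is a function of $(Z_0,Z_2)$. The conditional densities are $\alpha/\!\int\alpha\,da$ and $\beta/\!\int\beta\,db$. Regularity follows from (F1). ∎

### Proof of Lemma 2.3

*Step 1: a finite mixture with a fixed lower bound.* Put

$$\eta=\frac{\min g}{2\max g},\qquad \delta=\min\{\tfrac12\min g,\ \eta\},\qquad \varepsilon=2^{-r/2}\delta/4 .$$

Let $H_1,\dots,H_n$ be the tensor Bernstein basis of degree $N$ in $b$, with nodes $b_i$. These polynomials are nonnegative and sum to one. Let $\mathcal Bw=\sum_iw(\cdot,b_i)H_i(b)$ be the Bernstein operator in $b$. Set

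$$\bar g=\frac1n\sum_ig(c,a,b_i),\qquad \alpha_i=g(c,a,b_i)-\eta\bar g,\qquad \beta_i=nH_i(b)+\frac{\eta}{1-\eta}.$$

Then $\alpha_i,\beta_i\ge\delta$ for every $N$, and

$$\frac1n\sum_i\alpha_i\beta_i=\mathcal Bg-\eta\bar g+\frac{\eta}{1-\eta}(1-\eta)\bar g=\mathcal Bg .$$

Choose $\lambda>0$ with $\lambda\sum_j\|u_j\|_\infty\le\varepsilon$. We have

$$g-\mathcal Bg=\sum_j(\lambda u_j)\cdot\lambda^{-1}(w_j-\mathcal Bw_j).$$

Each $\|w_j-\mathcal Bw_j\|_\infty$ is at most $2\|w_j\|_\infty$ and tends to zero as $N\to\infty$. By dominated convergence, we can fix $N$ with $\lambda^{-1}\sum_j\|w_j-\mathcal Bw_j\|_\infty\le\varepsilon$.

*Step 2: an analytic mixing variable.* Let $\chi_i(t_1)$ be the Fejér mean of order $L$ of the cosine series of the indicator of $[(i-1)/n,i/n]$. The $\chi_i$ are nonnegative cosine polynomials of degree at most $L$. They sum to one and converge in $L^2$ to the indicators. Put

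$$\alpha_0=\sum_i\chi_i\alpha_i\ge\delta,\qquad \beta_0=\sum_i\chi_i\beta_i\ge\delta .$$

Then

$$\mathcal Bg-\int\alpha_0\beta_0\,dt=\sum_{i,i'}\theta_{ii'}\alpha_i\beta_{i'},\qquad \theta_{ii'}=\frac{\mathbf 1\{i=i'\}}n-\int\chi_i\chi_{i'},$$

and $\theta_{ii'}\to0$ as $L\to\infty$. Write each term as $(\pm|\theta_{ii'}|^{1/2}\alpha_i)(|\theta_{ii'}|^{1/2}\beta_{i'})$. Fix $L$ so large that the sup norms of the first factors sum to at most $\varepsilon$, and likewise for the second factors. Together with Step 1, this gives

$$g-\int\alpha_0\beta_0\,dt=\sum_j\tilde u_j\tilde w_j,\qquad \sum_j\|\tilde u_j\|_\infty\le2\varepsilon,\qquad\sum_j\|\tilde w_j\|_\infty\le2\varepsilon .$$

The new sequence still satisfies (S) or (G). Indeed, only finitely many terms were added, and the fixed operator $\mathcal B$ is bounded in each norm involved. Under (G) we take bounded product neighborhoods.

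*Step 3: exact correction.* Enumerate $\{L+1,L+2,\dots\}^r$ as $\nu_1,\nu_2,\dots$ by increasing maximum norm, so that $|\nu_j|\le Kj^{1/r}$. The functions

$$e_j(t)=2^{r/2}\prod_{i=1}^r\cos(\pi\nu_{j,i}t_i)$$

are orthonormal and are orthogonal to every $\chi_i$. Define

$$\alpha=\alpha_0+\sum_j\tilde u_je_j,\qquad\beta=\beta_0+\sum_j\tilde w_je_j .$$

Both are at least $\delta-2^{r/2}\cdot2\varepsilon=\delta/2$. Orthogonality gives

$$\int\alpha\beta\,dt=\int\alpha_0\beta_0\,dt+\sum_j\tilde u_j\tilde w_j=g .$$

*Step 4: regularity.* Under (S), all differentiated series converge uniformly. Under (G), $\alpha_0$ and $\beta_0$ are analytic. Consider a derivative of either series of order $\ell$ in $t$ and order $\ell'$ in the other variables. By Cauchy's estimates, it is at most

$$K^{\ell+\ell'+1}\,\ell'!\sum_jj^{\ell/r}\exp(-\kappa j^{1/(\sigma r)}).$$

With $y=j^{1/(\sigma r)}$, we have $j^{\ell/r}e^{-\kappa y/2}=y^{\sigma\ell}e^{-\kappa y/2}\le K^\ell(\ell!)^\sigma$. The remaining factor $e^{-\kappa y/2}$ is summable in $j$. Hence $\alpha,\beta\in\mathcal G^\sigma$. ∎

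### Proof of Theorem 3.1

(i) Expand $q_{CAB}=\sum_jq_j(c,a)P_j(b)$ in Legendre polynomials ordered by degree. For each $\ell$, smoothness makes $\|q_j\|_{\mathcal C^\ell}$ decay faster than every power of $j$, while $\|P_j\|_{\mathcal C^\ell}$ grows at most polynomially. Choose integers $\ell_j\to\infty$ so slowly that $\|q_j\|_{\mathcal C^{\ell_j}}\le j^{-2\ell_j}$ for all large $j$. Then $u_j=j^{\ell_j}q_j$ and $w_j=j^{-\ell_j}P_j$ satisfy (S). Apply Lemmas 2.3 and 2.2 with $r=1$.

(ii) The $c$ component of the decoder depends only on $(z_0,z_1)$, and also only on $(z_0,z_2)$. So it is a function $g_0(z_0)$. Since $G$ is a diffeomorphism, $Dg_0$ has rank $k$ everywhere, and $\dim Z_0\ge k$.

Suppose $\dim Z_0=k$. Then $g_0$ is locally injective, so its fibers are finite. The set $g_0^{-1}(c)\times I^{p-k}$ is the image under $E$ of the connected set $\{c\}\times I^{p-k}$, so each fiber is one point. Thus $Z_0$ and $C$ determine each other, and $A\perp B\mid C$.

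Conversely, if $A\perp B\mid C$, the Rosenblatt map in the order $(C,A,B,U)$ is a block encoder with $\dim Z_0=k$. ∎

### Proof of Theorem 3.2

Let $R=2^p$. Choose $n>R$ with $(n-R)^2>np$, and put $N_p=2n-2$. Let $\Xi$ be the open set of configurations $\xi=(c,a_1,\dots,a_n,b_1,\dots,b_n)$ of interior points, with the $a_i$ distinct and the $b_j$ distinct. Its dimension is at most $np$. Consider the matrix

$$M(P,\xi)=\big[(1/q_0+P)(c,a_i,b_j)\big]_{i,j\le n}.$$

For fixed $\xi$, products of interpolation polynomials in $a$ and in $b$ show that the affine map $P\mapsto M(P,\xi)$ is onto. So $M$ is a submersion.

The matrices of rank at most $R$ form finitely many manifolds, each of codimension at least $(n-R)^2$. Their preimages therefore have smaller dimension than the space of polynomials, and project to a null set in it. Hence, for almost every $P$,

$$\operatorname{rank}M(P,\xi)>R\quad\text{for all }\xi\in\Xi. \tag{5}$$

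Fix such a $P$, and suppose a block encoder has $\dim Z_0<k+d$. Since $m=0$, the decoder does not depend on $z_3$, so $Z_3$ is empty. The block $Z_1$ is nonempty, since otherwise $(c,a)$ would be a function of $z_0$ of rank $k+d_1$. Likewise $Z_2$ is nonempty.

By change of variables, $1/q(G(z))=\pm\det DG(z)$, with a constant sign. The $(c,a)$ rows of $DG$ depend only on $(z_0,z_1)$, and the $b$ rows only on $(z_0,z_2)$. Laplace expansion along the $(c,a)$ rows gives

$$\frac1{q(G(z))}=\sum_{i\le R}F_i(z_0,z_1)\,\tilde F_i(z_0,z_2).$$

Fix an interior $z_0$, which fixes $c$. Since $G$ is injective, so are $z_1\mapsto a$ and $z_2\mapsto b$. Take $n$ distinct interior values of $z_1$ and of $z_2$. Their images form a configuration $\xi\in\Xi$ with $\operatorname{rank}M(P,\xi)\le R$, contradicting (5). ∎

### Proof of Corollary 3.3

Apply Theorem 3.1(i) with $k=0$ to the triple $(V,X,W)$ in place of $(A,B,U)$. This gives a smooth uniform scalar $Z_0$ with $X\perp V\mid Z_0$ and (3). Since $\epsilon\perp(X,W)\mid V$, we also have $X\perp\epsilon\mid(V,Z_0)$. Together these give $X\perp(V,\epsilon)\mid Z_0$. ∎

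### Proof of Theorem 3.4

Let $\mathcal T:L^2(q_A)\to L^2(q_B)$ be the operator $\mathcal T\varphi=\mathbb E(\varphi(A)\mid B)$. Its singular values are $1,\rho_1,\rho_2,\dots$. Its adjoint is

$$\mathcal T^*\psi(a)=\frac1{q_A(a)}\int q_{AB}(a,b)\psi(b)\,db .$$

So $\mathcal T^*$ maps the unit ball to functions that are holomorphic and uniformly bounded on a fixed complex neighborhood of the cube. Let $\Pi_N$ be the orthogonal projection in $L^2(q_A)$ onto polynomials of degree at most $N$. By (F2),

$$\|\mathcal T-\mathcal T\Pi_N\|=\|\mathcal T^*-\Pi_N\mathcal T^*\|\le Ke^{-\kappa N}. \tag{6}$$

The rank of $\Pi_N$ is at most $(N+1)^{d_1}$. Using also the symmetric bound for $B$, we get $\rho_j\le K\exp(-\kappa j^{1/d})$. This proves the last assertion of the theorem.

*Sufficiency.* The singular value decomposition gives, in $L^2$,

$$q_{AB}=q_Aq_B\Big(1+\sum_{j:\rho_j>0}\rho_j\varphi_j(a)\psi_j(b)\Big),$$

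where $\varphi_j,\psi_j$ have unit norm and $\varphi_j=\rho_j^{-1}\mathcal T^*\psi_j$.

The $\nu$th Legendre coefficient of $\varphi_j$ is at most $K$ in absolute value, because $q_A$ is bounded below. By (F2), it is also at most $K\rho_j^{-1}e^{-\theta|\nu|}$. A weighted geometric mean of these bounds is

$$K\rho_j^{-1/4}e^{-\theta|\nu|/4}.$$

Apply (F2) with $\theta'=\theta/8$. It follows that $|\varphi_j|\le K\rho_j^{-1/4}$ on a complex neighborhood that does not depend on $j$. The same holds for $\psi_j$.

Thus $u_j=\rho_j^{1/2}\varphi_jq_A$ and $w_j=\rho_j^{1/2}\psi_jq_B$ are bounded by $K\rho_j^{1/4}$ on fixed neighborhoods. Under (4), these functions and the pair $(q_A,q_B)$ satisfy (G), and the expansion converges uniformly. Lemmas 2.3 and 2.2 give the encoder.

*Necessity.* Let $g_1(z_0,z_1)$ be the $a$ component of a $\mathcal G^\sigma$ decoder. Define the contraction

$$\mathcal S_A\varphi(z_0)=\mathbb E(\varphi(A)\mid Z_0=z_0)=\int\varphi(g_1(z_0,z_1))\,dz_1,$$

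and define $\mathcal S_B$ likewise. Since $A\perp B\mid Z_0$, we have $\mathcal T=\mathcal S_B^*\mathcal S_A$.

Let $\varphi$ be a polynomial of degree at most $N$ and norm at most one. By (F2) with $\theta'=1$, we have $|\varphi|\le Ke^{2N}$ on a fixed complex neighborhood. Apply (F1) to $e^{-2N}\varphi\circ g_1$. The derivatives of $\mathcal S_A\varphi$ of order $\ell$ are then at most $e^{2N}K_1^{\ell+1}(\ell!)^\sigma$, where $K_1$ does not depend on $\varphi$, $N$ or $\ell$.

Split $I^r$ into $M^r$ equal cubes, with $M=\lceil eK_1r\ell^{\sigma-1}\rceil$. On each cube, replace $\mathcal S_A\varphi$ by its Taylor polynomial of degree $\ell-1$ at the center. This operation is linear in $\varphi$, and its error is at most

$$e^{2N}K_1^{\ell+1}(\ell!)^{\sigma-1}(r/M)^\ell\le K_1e^{2N-\ell}.$$

Its range has dimension at most $(M\ell)^r\le K\ell^{\sigma r}$.

Take $N=\lfloor\ell/4\rfloor$ and use (6). For every $\ell\ge1$, the operator $\mathcal T$ is within $Ke^{-\kappa\ell}$ of an operator of rank at most $K\ell^{\sigma r}$. This implies (4). The argument did not use $r\le m$. ∎

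### Proof of Theorem 3.5(i)

By symmetry, assume $d_2=d$. Choose $s_1+s_2=s$ with $s_i>\gamma_id/r$. Put

$$\Lambda=\frac{q_{AB}}{q_Aq_B}-1\in\mathcal C^s,\qquad\eta=\tfrac12\min(1+\Lambda)\in(0,\tfrac12].$$

The function $\Lambda$ has mean zero in each argument under the corresponding marginal law.

*Step 1: a multilevel expansion.* Let $N_{l,i}(b)$, $i\le n_l\asymp2^{ld}$, be the tensor B-splines of a fixed degree greater than $s$, on the grid of mesh $2^{-l}$ with repeated boundary knots. We use their standard properties (Schumaker, 2007).

- They are nonnegative, sum to one, have integrals of order $2^{-ld}$, and span nested spaces.
- There are linear projections $Q_lg=\sum_i\lambda_{l,i}(g)N_{l,i}$ onto these spaces with $|\lambda_{l,i}(g)|\le K\sup_{\operatorname{supp}N_{l,i}}|g|$ and $\|g-Q_lg\|_\infty\le K2^{-ls}\|g\|_{\mathcal C^s}$.

Set $\omega_{l,i}=\mathbb E\,N_{l,i}(B)\asymp2^{-ld}$, so that $\sum_i\omega_{l,i}=1$. Applying $Q_l$ in the variable $b$ gives the uniformly convergent series

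$$\Lambda=Q_{l_0}\Lambda+\sum_{l>l_0}Q_l(\Lambda-Q_{l-1}\Lambda).$$

Subtract from each term its mean in $b$ under $q_B$. This leaves the sum unchanged. Since the splines sum to one, it shifts all coefficients of a level by the same function of $a$. We obtain

$$\Lambda=\sum_{l\ge l_0}\sum_iu_{l,i}(a)N_{l,i}(b),\qquad\mathbb E\,u_{l,i}(A)=0,\qquad\sum_i\omega_{l,i}u_{l,i}=0. \tag{7}$$

For $l>l_0$ we have $|u_{l,i}|\le K2^{-ls}$, with $K$ independent of $l_0$. The functionals $\lambda_{l_0,i}$ are local and reproduce constants. So, as $l_0\to\infty$, each $u_{l_0,i}(a)$ is uniformly within $o(1)$ of a value of $\Lambda(a,\cdot)$. For large $l_0$, therefore, $u_{l_0,i}\ge-1+\eta$.

*Step 2: one box for each spline.* We choose boxes $J_{l,i}\subset I^r$ with disjoint interiors and volumes $v_l\omega_{l,i}$. Here $v_{l_0}=1-1/l_0$, and $v_l=\kappa_0l^{-2}$ for $l>l_0$, with $\kappa_0$ a small constant.

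Give level $l_0$ a slab of width $1-1/l_0$ in the first coordinate, and cut it in proportions $\omega_{l_0,i}$. Give each level $l>l_0$ a slab of width $l^{-2}$. Divide each side of this slab into $\lceil n_l^{1/r}\rceil$ equal parts. Take $n_l$ of the resulting boxes and shorten their first sides to obtain the required volumes. This is possible if $\kappa_0$ is small. All sides at level $l>l_0$ are then at least $\kappa l^{-2}2^{-ld/r}$.

*Step 3: the mixture.* Let $\chi:I^r\to[0,1]$ be smooth and supported in the interior, with $\tau=\int\chi^2\ge1-\eta/4$. Let $\chi_{l,i}$ be its affine copy on $J_{l,i}$. Put $\varepsilon_{l_0}=1-\eta/4$ and $\varepsilon_l=2^{-ls_2}$ for $l>l_0$. Define

$$\alpha(t,a)=1+\sum_{l,i}\chi_{l,i}(t)\frac{u_{l,i}(a)}{\tau v_l\varepsilon_l},\qquad
\beta(t,b)=1+\sum_{l,i}\chi_{l,i}(t)\,\varepsilon_l\Big(\frac{N_{l,i}(b)}{\omega_{l,i}}-1\Big).$$

For each $t$, at most one term of each sum is nonzero. Fix $l_0$ so large that $v_{l_0}\ge1-\eta/4$ and, for all $l>l_0$,

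$$\frac{|u_{l,i}|}{\tau v_l\varepsilon_l}\le Kl^22^{-ls_1}\le\frac12 .$$

Since $\tau v_{l_0}\varepsilon_{l_0}>1-\eta$, the function $\alpha$ is bounded below by a positive constant. So is $\beta$, because $\sup_l\varepsilon_l<1$. Also $\mathbb E\,\alpha(t,A)=\mathbb E\,\beta(t,B)=1$ for every $t$.

Integrate $\alpha\beta-1$ over the boxes of level $l$. The two linear terms vanish, because $\sum_i\omega_{l,i}u_{l,i}=0$ and $\sum_i(N_{l,i}-\omega_{l,i})=0$. The product term equals

$$\sum_i\omega_{l,i}u_{l,i}\Big(\frac{N_{l,i}}{\omega_{l,i}}-1\Big)=\sum_iu_{l,i}N_{l,i}.$$

Since $\alpha\beta\ge0$, we may sum the integrals over levels. By (7), $\int\alpha\beta\,dt=1+\Lambda$.

Thus $q_Aq_B\alpha\beta$ is a density in $(t,a,b)$. Its $(a,b)$ marginal is $q_{AB}$, its $t$ marginal is uniform, and it makes $A$ and $B$ conditionally independent given $t$. The conditional distribution function of $U_1$ given $(A,B)$, evaluated at $U_1$, is uniform and independent of $(A,B)$. Use this variable to draw $Z_0$ measurably from the conditional law of $t$ given $(A,B)$. Then $Z_0$ is a latent confounder, and the lower bound on $\beta$ gives (3).

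*Step 4: smoothness.* For $|\varphi|,|\psi|\le1$, each of the two regressions is a constant plus $\sum_{l,i}c_{l,i}\chi_{l,i}$. For $l>l_0$, the coefficients satisfy $|c_{l,i}|\le Kl^22^{-ls_1}$ for $\varphi$, and $|c_{l,i}|\le2\cdot2^{-ls_2}$ for $\psi$. The supports are disjoint, so level $l$ has $\mathcal C^\gamma$ norm at most

$$K\max_i|c_{l,i}|\,(l^22^{ld/r})^\gamma .$$

These bounds are summable for $\gamma=\gamma_1$ and $\gamma=\gamma_2$ respectively. Level $l_0$ is a finite sum with bounded coefficients. ∎

### Proof of Theorem 3.5(ii)

*Step 1: sign matrices far from low rank.* We use the counting argument of Alon, Frankl and Rödl (1985). By Warren's theorem (Warren, 1968; Alon, 1995), $n'\ge n$ quadratic polynomials in $n$ real variables have at most $(Kn'/n)^n$ sign patterns in $\{-,0,+\}^{n'}$, with $K$ absolute.

The entries of an $R\times R$ matrix of rank at most $R'\le R/2$ are quadratic in $2RR'$ variables. Such matrices therefore have at most $(KR/R')^{2RR'}$ sign patterns. For $R'=\lfloor\kappa_1R\rfloor$ with $\kappa_1$ small, this is less than $e^{R^2/8}$.

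By Hoeffding's inequality, a random $\pm1$ matrix differs from a fixed pattern in fewer than $R^2/4$ entries with probability at most $e^{-R^2/8}$. Hence, for all large $R$, there is $S\in\{\pm1\}^{R\times R}$ such that

$$\sum_{i,j}|S_{ij}-F_{ij}|\ge R^2/4\quad\text{whenever }\operatorname{rank}F\le\kappa_1R. \tag{8}$$

*Step 2: the density.* Fix a nonzero smooth $\zeta$ supported in $(0,1)^d$, with $\int\zeta=0$ and $|\zeta|\le1$. For each large $l$, place $R_l\asymp l^{-2}2^{ld}$ disjoint cubes of side $2^{-l}$ in a slab of $I^d$ of width $l^{-2}$. Use disjoint slabs for different $l$. Let $\zeta_{l,i}$ be the copies of $\zeta$ on these cubes, regarded as functions of the first $d$ coordinates of $a$ or of $b$.

With $S^{(l)}$ of size $R_l$ satisfying (8), set

$$q_{AB}(a,b)=1+\kappa_2\sum_ll^{-2}2^{-ls}\sum_{i,j\le R_l}S^{(l)}_{ij}\zeta_{l,i}(a)\zeta_{l,j}(b).$$

The inner sum is bounded by one and has $\mathcal C^s$ norm at most $K2^{ls}$. So $q_{AB}$ is a positive $\mathcal C^s$ density for small $\kappa_2$. Let $U$ be uniform and independent of $(A,B)$.

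The $\zeta_{l,i}$ have mean zero and disjoint supports. Hence, for a constant $\kappa_3>0$,

$$\Gamma^{(l)}_{ij}:=\mathbb E\,\zeta_{l,i}(A)\zeta_{l,j}(B)=\kappa_3l^{-2}2^{-ls-2ld}S^{(l)}_{ij}.$$

By (8), the entrywise $\ell^1$ distance from $\Gamma^{(l)}$ to any matrix of rank at most $\kappa_1R_l$ is at least $\kappa l^{-6}2^{-ls}$.

*Step 3: a smooth confounder forces low rank.* Let $Z_0$ have dimension $r$ and smoothness $(\gamma_1,\gamma_2)$. Using continuous versions, put

$$x_i(z)=\mathbb E(\zeta_{l,i}(A)\mid Z_0=z),\qquad y_j(z)=\mathbb E(\zeta_{l,j}(B)\mid Z_0=z).$$

Let $\Pi$ be the orthogonal projection in $L^2(I^r)$ onto piecewise polynomials of degree at most $\lceil\max(\gamma_1,\gamma_2)\rceil$ on $M^r$ equal cubes. It is local, is uniformly bounded in sup norm, and reproduces polynomials. So $\|g-\Pi g\|_\infty\le KM^{-\gamma}\|g\|_{\mathcal C^\gamma}$ for $\gamma=\gamma_1,\gamma_2$.

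Every signed sum $\sum_i\pm\zeta_{l,i}$ is bounded by one. Therefore every $\sum_i\pm x_i$ has $\mathcal C^{\gamma_1}$ norm at most $K$, and similarly for the $y_j$. Maximizing over the signs at each $z$ gives

$$\sum_i|x_i-\Pi x_i|(z)\le KM^{-\gamma_1},\qquad\sum_j|y_j-\Pi y_j|(z)\le KM^{-\gamma_2}.$$

By conditional independence and orthogonality,

$$\Gamma^{(l)}_{ij}=\int x_iy_j=\int\Pi x_i\,\Pi y_j+\int(x_i-\Pi x_i)(y_j-\Pi y_j).$$

The first matrix on the right has rank at most $KM^r$. The second has entrywise $\ell^1$ norm at most $KM^{-\gamma_1-\gamma_2}$. Choose $M\asymp R_l^{1/r}$ so that the rank is at most $\kappa_1R_l$. Step 2 then gives

$$l^{-6}2^{-ls}\le K\,(l^{-2}2^{ld})^{-(\gamma_1+\gamma_2)/r}$$

for all large $l$. Letting $l\to\infty$ yields $(\gamma_1+\gamma_2)/r\le s/d$. ∎
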